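# Exact conditions for exchangeable bootstraps of general empirical measures

Claude

*Autonomous unpublished manuscript*

Running head: Exchangeable bootstraps of empirical measures.

**Abstract**

The empirical process over a class $\mathcal F$ with envelope $F$ is bootstrapped with exchangeable weights of effective size $m_n$. We assume a measurability condition on $\mathcal F$, normalization and non-degeneracy conditions on the weights, and monotonicity of $m_n$ and $n/m_n$. The bootstrap central limit theorem then holds almost surely exactly when $\mathcal F$ is Donsker and $\sum_nP\{F>n/\sqrt{m_n}\}<\infty$. This covers the $m$ out of $n$ bootstrap and subsampling. The series condition is redundant for all Donsker classes exactly when $\sum m_n/n^2<\infty$. The case $m_n=n$ contains the criterion of Giné and Zinn and gives the converse of the theorem of Præstgaard and Wellner. We also determine all centered exchangeable weights for which the Giné–Zinn criteria, almost sure and in probability, remain valid unchanged.

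*AMS 2020 subject classifications.* Primary: 60F17, 62G09; secondary: 60B12.

*Key words and phrases:* exchangeable bootstrap, $m$ out of $n$ bootstrap, Donsker class, almost sure central limit theorem.

## 1. Introduction

Let $X_1,X_2,\dots$ be the coordinates of $\omega\in(S,\mathcal S,P)^{\mathbf N}$, let $P_n$ be their empirical measure, and put $\nu_n=n^{1/2}(P_n-P)$. Let $\mathcal F$ be a class of measurable functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite everywhere. The bootstrap of Efron (1979) estimates the law of $\nu_n$ in $\ell^\infty(\mathcal F)$ by drawing $n$ points from $P_n$. Giné and Zinn (1990, Theorem 2.4) proved, under a measurability hypothesis, that this estimate converges to a fixed Gaussian law for almost every $\omega$ exactly when

$$\mathcal F\text{ is }P\text{-Donsker}\quad\text{and}\quad PF^2<\infty. \tag{1.1}$$

For convergence in probability their criterion is the Donsker property alone.

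Efron's plan is one of many that have the form

$$B_n=\sum_{i=1}^nw_{ni}\delta_{X_i},\qquad\sum_{i=1}^nw_{ni}=0, \tag{1.2}$$

where $w_n=(w_{n1},\dots,w_{nn})$ is exchangeable and independent of the data. We call such a sequence $(w_n)$ a *scheme*. Præstgaard and Wellner (1993) showed that (1.1) remains sufficient for a large family of schemes, and for Efron's bootstrap with arbitrary resample size. See also van der Vaart and Wellner (1996, Theorem 3.6.13).

Much less is known about necessity. Wellner (2001) proved the converse for the exchangeably bootstrapped law of large numbers. He conjectured the converses for the central limit theorem and obtained partial results on them. For real variables of infinite variance, Arcones and Giné (1989) studied how the almost sure bootstrap depends on the resample size. That problem differs from ours, since each member of a Donsker class has finite variance even when $PF^2=\infty$.

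We attach to a scheme a *size* $m_n\le n$, which for resampling plans is the number of points drawn, up to constants and provided that this is at most $n/2$. Suppose that $m_n\uparrow\infty$, that $m_n/n$ is nonincreasing, and that conditions (M) and (W1)–(W3) of Section 2 hold. Theorem 2.6 says that the conditional law of $B_n$ converges almost surely to a fixed Radon law if and only if

$$\mathcal F\text{ is }P\text{-Donsker}\quad\text{and}\quad\sum_{n}P\{F>n/\sqrt{m_n}\}<\infty. \tag{1.3}$$

For the necessity of (1.3), the limit need not be assumed Gaussian, and convergence on a set of positive probability is enough.

The weights of Præstgaard and Wellner have size $n$, for which (1.3) is (1.1). So the converses sought by Wellner hold for these weights. For smaller sizes the envelope condition changes. If $n/(\log n)^\alpha$ points are drawn, $\alpha>0$, with or without replacement, it becomes

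$$P\big(F^2/\log^\alpha(e+F)\big)<\infty .$$

Every Donsker class satisfies this when $\alpha>1$, and some do not when $\alpha\le1$. Theorems 2.11 and 3.1 make no prior assumption on the scheme. They identify the schemes for which the two criteria of Giné and Zinn hold as they stand.

Several ingredients are borrowed. The reduction of exchangeable weights to sampling without replacement follows Præstgaard and Wellner. The use of Hájek's (1961) theorem goes back to Mason and Newton (1992). Lemma 2.2 follows the plan of the Ledoux–Talagrand–Zinn lemma (Ledoux and Talagrand (1988)), in which a variance bound is squared by the argument of Hoffmann-Jørgensen (1974). Our variance bound uses the self-bounding property of Rademacher averages (Boucheron, Lugosi and Massart (2013)), which Maillard and Saumard (2026) extended to exchangeable weights over bounded classes. Zero-one laws were applied to the weighted bootstrap of the mean by Arenal-Gutiérrez and Matrán (1996).

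The main new steps are Propositions 2.3 and 2.4. The first is an almost sure bound that holds for all weight vectors at once and does not require $PF^2<\infty$. The second obtains the envelope condition by replacing a single observation. It needs neither independence nor symmetry of the weights.

Section 2 treats almost sure convergence, and Section 3 convergence in probability.

## 2. The a.s. limit theorems for exchangeable weights

For $y:\mathcal F\to\mathbf R$ and $\tau>0$ put

$$\|y\|_{\mathcal F}=\sup_f|y(f)|,\qquad\|y\|_\tau=\sup\{|y(f)-y(g)|:P(f-g)^2<\tau^2\}.$$

Thus $\|\delta_x\|_{\mathcal F}=F(x)$ and $\|\delta_x\|_\tau\le2F(x)$. All classes in this paper have a finite envelope and satisfy the following condition.

**(M)** For all $n$, $v\in\mathbf R^n$ and $\tau>0$, the functions $\|\sum v_i\delta_{x_i}\|_{\mathcal F}$ and $\|\sum v_i\delta_{x_i}\|_\tau$ of $x\in S^n$ are measurable for the completion of $P^n$.

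These functions are continuous in $v$, hence jointly measurable in $(v,x)$. Condition (M) is of the same kind as the hypothesis of Giné and Zinn. Both hold for countable classes and for image admissible Suslin classes. We fix $t_0\ge0$ with $P\{F\le t_0\}\ge1/2$.

The symbols $\Pr_w$ and $E_w$ refer to the weights alone. The conditional law of $B_n$ given $\omega$ is denoted by $\mu_n^\omega$. It is a Radon law on $\ell^\infty(\mathcal F)$, being carried by a finite dimensional subspace. Weak convergence of Radon laws is metrized by

$$d(\mu,\gamma)=\sup\Big\{\Big|\int H\,d(\mu-\gamma)\Big|:|H|\le1,\ H\text{ is 1-Lipschitz}\Big\}.$$

If $\mathcal F\subset L_2(P)$, let $G_P$ be the centered Gaussian process with covariance $Pfg-Pf\,Pg$. We say that $\gamma_P$ *exists* if $\mathcal F\subset L_2(P)$ and $G_P$ has a version with a Radon law $\gamma_P$ on $\ell^\infty(\mathcal F)$. With independent Rademacher signs $\varepsilon_i$, let

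$$e_j(\tau)=E\Big\|\sum_{i\le j}\varepsilon_i\delta_{X_i}\Big\|_\tau .$$

We use three standard facts from van der Vaart and Wellner (1996, Sections 1.5, 2.1 and 2.3, and Lemma 3.6.15).

**(A)** If $\gamma_P$ exists, then $\mathcal F$ is totally bounded for the standard deviation metric, and $G_P$ has uniformly continuous paths for that metric. In particular $\|G_P\|_\tau\to0$ a.s. as $\tau\to0$. Chebyshev's inequality gives $|Pf|\le t_0+2\sup_{g\in\mathcal F}(\operatorname{Var}g)^{1/2}$, so $\mathcal F$ is also totally bounded in $L_2(P)$.

**(B)** $\mathcal F$ is Donsker if and only if it is a totally bounded subset of $L_2(P)$ and $\lim_{\tau\to0}\limsup_n\Pr^*\{\|\nu_n\|_\tau>t\}=0$ for all $t>0$. In that case $t^2P\{F>t\}\to0$ as $t\to\infty$, and $\lim_{\tau\to0}\limsup_jj^{-1/2}e_j(\tau)=0$. Hence there are finite $\theta=\theta(\tau)>0$ and $K=K(\tau)\ge0$, with $\theta(\tau)\to0$ as $\tau\to0$, such that

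$$e_j(\tau)\le\theta\sqrt j+K\qquad\text{for all }j. \tag{2.1}$$

**(C)** (Hájek's theorem.) Let the scheme satisfy (W1) below. Let $y_i$ be real numbers with $n^{-1}\sum_{i\le n}(y_i-\bar y_n)^2\to\sigma^2$ and $\lim_{L\to\infty}\limsup_nn^{-1}\sum_{i\le n}y_i^21\{|y_i|>L\}=0$. Then $\sum w_{ni}y_i\to N(0,\sigma^2)$ in law. By the strong law and the Cramér–Wold device, it follows that for each finite $T\subset L_2(P)$ the conditional law of $B_n|_T$ converges a.s. to the law of $G_P|_T$.

For $v\in\mathbf R^n$, let $|v|_p$ be the $\ell_p$ norm. Let $v_1^*\ge v_2^*\ge\cdots$ be the ordered absolute values, with $v_j^*=0$ for $j>n$. Put

$$N_v(t)=\#\{i:|v_i|>t\},\qquad|v|_{2,1}=\int_0^\infty N_v(t)^{1/2}dt=\sum_jv_j^*(\sqrt j-\sqrt{j-1}).$$

Our conditions on the weights are the following. Theorem 3.1 shows that none of them can be weakened if the bootstrap in probability is to be equivalent to the Donsker property.

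**(W1)** $|w_n|_2\to1$ and $|w_n|_\infty\to0$ in probability.

**(W2)** $|w_n|_{2,1}$ is bounded in probability.

**(W3)** There is $c>0$ such that, for every large $j$, some $n(j)\ge j$ satisfies $\Pr\{w^*_{n(j),j}\ge c/\sqrt j\}\ge c$.

A real sequence $m_n$ is *regular* if $1\le m_n\le n$, $m_n$ is nondecreasing and unbounded, and $m_n/n$ is nonincreasing. A sequence with these properties for $n\ge n_0$ becomes regular on putting $m_n=n\wedge m_{n_0}$ for $n<n_0$. We write

$$b_n=n/\sqrt{m_n}.$$

Then $b_n/\sqrt n$ is nondecreasing and $b_n/n$ is nonincreasing. An infinite set $\{n_1<n_2<\cdots\}$ of integers has *bounded ratios* if $\sup_kn_{k+1}/n_k<\infty$. A scheme has *size* $m_n$ if $m_n$ is regular and the next two conditions hold.

**(S1)** $|w_n|_1/\sqrt{m_n}$ is bounded in probability.

**(S2)** For some $c>0$, $\Pr\{|w_{n1}|\ge c/b_n\}\ge c$ for all $n$ in a set with bounded ratios.

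Together they say that a typical weight has order $1/b_n$. A convenient sufficient condition for (W3) is that, for some regular $m_n$, some $c>0$, and all $n$ in a set with ratios at most $R$,

$$\Pr\big\{|w_{ni}|\ge c/\sqrt{m_n}\text{ for at least }cm_n\text{ indices }i\big\}\ge c. \tag{2.2}$$

Indeed, for large $j$ the first $n$ in the set with $cm_n\ge j$ has $m_n\le Rj/c$, and serves as $n(j)$.

We begin with a deterministic comparison. By *signs of density* $p$ we mean i.i.d. variables $\xi_i$, independent of the data, that equal $1$ and $-1$ with probability $p/2$ each and vanish otherwise.

**2.1. Lemma.** *Let $x_1,\dots,x_n$ belong to a seminormed space, let $\pi$ be a uniform random permutation, and put $U_j=E\|\sum_{l\le j}\varepsilon_lx_{\pi(l)}\|$ for $0\le j\le n$.*

*(i) If $\sum v_i=0$, then $E\|\sum v_{\pi(i)}x_i\|\le4\int_0^\infty U_{N_v(t)}\,dt$.*

*(ii) $U_j\le\lceil j/m\rceil U_m$ for integers $1\le m\le n$.*

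*(iii) $U_j\le2E\|\sum_{i\le n}\xi_ix_i\|$ for signs of density $p\ge j/n$.*

**Proof.** The sequence $U_j$ is nondecreasing by Jensen's inequality, and it is subadditive. This gives (ii). The expectation in (iii) equals $EU_J$, where $J$ is binomial $(n,p)$. The binomial $(n,j/n)$ law has median $j$ (Kaas and Buhrman (1980)). So $\Pr\{J\ge j\}\ge1/2$, and (iii) follows.

For (i), let $\bar x$ be the mean of the $x_i$ and put $V_j=E\|\sum_{l\le j}(x_{\pi(l)}-\bar x)\|$. If $j\le n/2$, then

$$E\Big[\sum_{l\le j}(x_{\pi(l)}-x_{\pi(j+l)})\,\Big|\,\pi(1),\dots,\pi(j)\Big]=\frac n{n-j}\sum_{l\le j}(x_{\pi(l)}-\bar x).$$

Interchanging $\pi(l)$ and $\pi(j+l)$ preserves the law of $\pi$. So the sum inside the conditional expectation keeps its law when Rademacher signs are inserted. Jensen's inequality now gives $V_j\le2U_j$. If $j>n/2$, then $V_j=V_{n-j}\le2U_{n-j}\le2U_j$.

Finally, $\sum v_{\pi(i)}x_i$ has the law of $\sum v_i(x_{\pi(i)}-\bar x)$. Substitute $v_i=\int_0^\infty(1\{v_i>t\}-1\{v_i<-t\})\,dt$. For each $t$ this produces two sums, each of expected seminorm at most $2U_{N_v(t)}$. □

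**2.2. Lemma.** *Let $\xi_i$ be signs of density $p$, let $b>0$, and put*

$$Z=E_\xi\Big\|\sum_{i\le n}\xi_i1\{F(X_i)\le b\}\delta_{X_i}\Big\|_\tau .$$

*If $t>0$ and $t\ge EZ$, then $\Pr\{Z>5t\}\le16np^3t^{-3}P(F^31\{F\le b\})$.*

**Proof.** Define $Z_A$ in the same way, summing over $i\in A$ only. As a function of $A$ it is nondecreasing and subadditive. Put $d_i=Z_{\{i\}}$ and $\Lambda=\sum Ed_i^3$, so that $\Lambda\le8np^3P(F^31\{F\le b\})$.

Let $\Delta_i=Z-Z_{\{1,\dots,n\}\setminus\{i\}}$. Then $0\le\Delta_i\le d_i$. The identity $(n-1)\sum_ly_l=\sum_i\sum_{l\ne i}y_l$ and the triangle inequality give $\sum\Delta_i\le Z$. By the Efron–Stein and Cauchy–Schwarz inequalities,

$$\operatorname{Var}Z\le\sum E\Delta_i^2\le\Big(\sum E\Delta_i\Big)^{1/2}\Big(\sum E\Delta_i^3\Big)^{1/2}\le(t\Lambda)^{1/2}.$$

Hence $\Pr\{Z>2t\}\le(\Lambda/t^3)^{1/2}$.

Let $\sigma$ be the first $i$ with $Z_{\{1,\dots,i\}}>2t$. If $Z>5t$ and $\max d_i\le t$, subadditivity forces $Z_{\{\sigma+1,\dots,n\}}>2t$. The variable $Z_{\{i+1,\dots,n\}}$ is independent of $\{\sigma=i\}$ and is at most $Z$. Therefore

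$$\Pr\{Z>5t\}\le\Pr\{\max d_i>t\}+\Pr\{Z>2t\}^2\le2\Lambda/t^3.\qquad□$$

**2.3. Proposition.** *Let $m_n$ be regular, let $\sum P\{F>b_n\}<\infty$, and suppose that (2.1) holds for given $\tau,\theta,K$. Then almost surely, for all large $n$ and all $v\in\mathbf R^n$ with $\sum v_i=0$,*

$$E_\pi\Big\|\sum_{i\le n}v_{\pi(i)}\delta_{X_i}\Big\|_\tau\le320\Big[\theta|v|_{2,1}+K|v|_\infty+\Big(\frac\theta{\sqrt{m_n}}+\frac K{m_n}\Big)|v|_1\Big]. \tag{2.3}$$

**Proof.** Put $\beta_k=b_{2^k}$. By condensation, $\sum2^kP\{F>\beta_k\}<\infty$. So almost surely

$$\max_{i\le2^k}F(X_i)\le\beta_k\qquad\text{for all large }k. \tag{2.4}$$

Let $\kappa(x)$ be the least $k\ge0$ with $F(x)\le\beta_k$. The same series shows that $P2^\kappa<\infty$. For $k\ge\kappa$ we have $\beta_k\ge2^{(k-\kappa)/2}F$. Hence

$$\sum_k2^k\beta_k^{-3}P(F^31\{F\le\beta_k\})\le P\Big(2^\kappa\sum_{k\ge\kappa}2^{-(k-\kappa)/2}\Big)<\infty. \tag{2.5}$$

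For integers $l\ge0$ with $2^l\le2m_{2^k}$, let $Z_{kl}$ be the variable of Lemma 2.2 with $n=2^k$, $b=\beta_k$ and $p=1\wedge2^{l+1-k}$. Removing the truncation can only increase it. Thus, with $J$ binomial $(2^k,p)$,

$$EZ_{kl}\le Ee_J(\tau)\le t_l:=\theta2^{(l+1)/2}+K.$$

Lemma 2.2 gives

$$\Pr\{Z_{kl}>5t_l\}\le16\,\theta^{-3}\,2^{3(l+1)/2-2k}P(F^31\{F\le\beta_k\}).$$

The sum of $2^{3(l+1)/2-2k}$ over the allowed $l$ is at most a numerical constant times $m_{2^k}^{3/2}2^{-2k}=2^k\beta_k^{-3}$. By (2.5) and the Borel–Cantelli lemma, almost surely $Z_{kl}\le5t_l$ for all large $k$ and all allowed $l$.

Fix an $\omega$ with this property and with (2.4). Let $2^{k-1}<n\le2^k$ with $k$ large, and form $U_j$ from $\delta_{X_1},\dots,\delta_{X_n}$ and $\|\cdot\|_\tau$. If $1\le j\le m_n$, choose $l$ with $j\le2^l<2j$. This $l$ is allowed, and $j/n\le1\wedge2^{l+1-k}$. By Lemma 2.1(iii) and monotonicity in the index set,

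$$U_j\le2Z_{kl}\le20\theta\sqrt j+10K.$$

If $m_n<j\le n$, Lemma 2.1(ii) with $m=\lfloor m_n\rfloor$ gives $U_j\le(4j/m_n)(20\theta\sqrt{m_n}+10K)$. In both cases

$$U_j\le80\big[\theta\sqrt j+K+j(\theta/\sqrt{m_n}+K/m_n)\big].$$

Since $U_0=0$, Lemma 2.1(i) turns this into (2.3). □

The next two propositions give the converse.

**2.4. Proposition.** *Let $m_n$ be regular and let (S2) hold with constant $c$. If $\sum P\{F>b_n\}=\infty$, then almost surely*

$$\limsup_n\Pr_w\{\|B_n\|_{\mathcal F}>L\}\ge c/2\qquad\text{for every }L<\infty.$$

**Proof.** It is enough to treat a fixed integer $L\ge1$. From the set in (S2) select $n_k$ with $2\le n_{k+1}/n_k\le R$, for some finite $R$.

If $A\ge1$ and $s\ge A^2$ is an integer, then $Ab_n\le b_{sn}$. Since the terms $P\{F>b_n\}$ decrease, $\sum_nP\{F>Ab_n\}=\infty$. Grouping the terms between consecutive $n_k$ gives $\sum_kn_kP\{F>Ab_{n_k}\}=\infty$. Consequently, with

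$$T_k=t_0+2Lb_{n_k}/c,\qquad q_k=P\{F>T_k\},$$

we have $q_k>0$ and $\sum n_kq_k=\infty$.

Let $\Gamma_k$ be the set of $x\in S^{n_k}$ with $\Pr_w\{\|\sum_iw_{n_ki}\delta_{x_i}\|_{\mathcal F}>L\}<c/2$. Suppose that $x,x'\in\Gamma_k$ differ only in coordinate $i$. With positive probability both weighted sums have norm at most $L$ while $|w_{n_ki}|\ge c/b_{n_k}$. Subtracting the two sums yields

$$|F(x_i)-F(x_i')|\le\|\delta_{x_i}-\delta_{x_i'}\|_{\mathcal F}\le2Lb_{n_k}/c. \tag{2.6}$$

Fix $k\ge2$, write $q=q_k$ and $X=(X_1,\dots,X_{n_k})$, and condition on $X_1,\dots,X_{n_{k-1}}$. Let $\rho$ be the conditional probability that $X\notin\Gamma_k$. Take a set $I\subset(n_{k-1},n_k]$ of $l=(n_k-n_{k-1})\wedge\lfloor1/q\rfloor$ indices. Then $(1\wedge n_kq)/2\le lq\le1$.

For $i\in I$, let $O_i$ be the event that $i$ is the only index in $I$ with $F(X_i)>T_k$. These events are disjoint, and each has probability $q(1-q)^{l-1}\ge q/e$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by an independent copy $X_i'$. By (2.6), and because $X^{(i)}$ is independent of $X_i$,

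$$\begin{aligned}\tfrac12\Pr\{O_i,\ X\in\Gamma_k\}&\le\Pr\{O_i,\ X\in\Gamma_k,\ F(X_i')\le t_0\}\\&\le\Pr\{F(X_i)>T_k,\ X^{(i)}\notin\Gamma_k\}=q\rho .\end{aligned}$$

Summing over $i\in I$ gives $\rho\ge lq/e-2lq\rho\ge lq/e-2\rho$. Therefore

$$\rho\ge(1\wedge n_kq_k)/(6e).$$

This lower bound is deterministic, and its sum over $k$ diverges. By successive conditioning, for each $k_0$ the probability that $(X_1,\dots,X_{n_k})\in\Gamma_k$ for all $k\ge k_0$ is zero. □

**2.5. Proposition.** *Assume (W1) and (W3), and let $Y$ have a Radon law $\gamma$ on $\ell^\infty(\mathcal F)$. Suppose that, under the joint law of data and weights, the finite dimensional distributions of $B_n$ converge to those of $Y$, and $\|B_n\|_\tau\to\|Y\|_\tau$ in law for every $\tau$. Then $\mathcal F$ is Donsker and $\gamma=\gamma_P$.*

**Proof.** Let $(X_i')$ be an independent copy of the data and put $D_j=j^{-1/2}\sum_{i\le j}(\delta_{X_i}-\delta_{X_i'})$. Let $\|y\|$ stand for $\|y\|_\tau$ or for $|y(f)|$.

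Multiplying independent symmetric summands by constants in $[-1,1]$ at most doubles the tail probabilities of the seminorm of their sum (Ledoux and Talagrand (1991, Theorem 4.4)). So any fixed $v$ with $v_j^*\ge c/\sqrt j$ satisfies

$$\Pr\{c\|D_j\|>2t\}\le2\Pr\Big\{\Big\|\sum v_i(\delta_{X_i}-\delta_{X_i'})\Big\|>2t\Big\}\le4\Pr\Big\{\Big\|\sum v_i\delta_{X_i}\Big\|>t\Big\}.$$

Integrating over the event in (W3), we obtain for all large $j$

$$\Pr\{\|D_j\|>2t/c\}\le(4/c)\Pr\{\|B_{n(j)}\|>t\}. \tag{2.7}$$

Thus $D_j(f)$ is bounded in probability for each $f$. By the converse of the central limit theorem on the line, $f(X_1)-f(X_1')$ is square integrable, and hence so is $f$. By (C), $Y$ has the finite dimensional distributions of $G_P$. So $\gamma_P$ exists and equals $\gamma$.

By (A), $\mathcal F$ is totally bounded in $L_2(P)$. By (A) and (2.7), $\lim_{\tau\to0}\limsup_j\Pr\{\|D_j\|_\tau>t\}=0$ for all $t>0$.

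Write $D_j=\nu_j-\nu_j'$ and let $\tau^2\le t^2/2$. If $\|\nu_j\|_\tau>2t$, choose $f,g$ that witness this inequality. By Chebyshev's inequality, $|\nu_j'(f)-\nu_j'(g)|\le t$ with probability at least $1/2$. Hence $\Pr^*\{\|\nu_j\|_\tau>2t\}\le2\Pr\{\|D_j\|_\tau>t\}$, and (B) applies. □

We can now prove the main result.

**2.6. Theorem.** *Let the scheme satisfy (W1)–(W3) and have size $m_n$, and let $\mathcal F$ satisfy (M). The following three statements are equivalent.*

*(a) $\mathcal F$ is $P$-Donsker and $\sum_nP\{F>n/\sqrt{m_n}\}<\infty$.*

*(b) $\gamma_P$ exists, and $\mu_n^\omega\to\gamma_P$ weakly for almost every $\omega$.*

*(c) For some Radon law $\gamma$ on $\ell^\infty(\mathcal F)$, $\mu_n^\omega\to\gamma$ weakly for all $\omega$ in a set of positive outer probability.*

*For regular $m_n$, the implication (a) ⇒ (b) requires only (W1), (W2) and (S1) of the scheme.*

**Proof.** (a) ⇒ (b). For $\tau=1,\frac12,\frac13,\dots$ choose a finite set $T_\tau\subset\mathcal F$ such that each $f\in\mathcal F$ is at $L_2(P)$ distance less than $\tau$ from a member of $T_\tau$. Replacing $f$ by that member shows that

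$$d(\mu_n^\omega,\gamma_P)\le E_w(2\wedge\|B_n\|_\tau)+d\big(\mathcal L_w(B_n|_{T_\tau}),\mathcal L(G_P|_{T_\tau})\big)+E(2\wedge\|G_P\|_\tau). \tag{2.8}$$

The second term tends to zero a.s. as $n\to\infty$, by (C). The third tends to zero with $\tau$, by (A).

For the first term, put

$$\eta(L)=\sup_n\Pr\{|w_n|_{2,1}>L\ \text{ or }\ |w_n|_1>L\sqrt{m_n}\}.$$

By (W2) and (S1), $\eta(L)\to0$ as $L\to\infty$. An independent random permutation does not change the law of $w_n$, so (2.3) may be applied with $v=w_n$. Since $|w_n|_\infty\to0$ in probability and $m_n\to\infty$, the terms containing $K$ vanish in the limit. Almost surely, for all the chosen $\tau$ and all $L$,

$$\limsup_nE_w(2\wedge\|B_n\|_\tau)\le2\eta(L)+640L\theta(\tau).$$

Letting $\tau\to0$ and then $L\to\infty$ proves (b).

(b) ⇒ (c) is trivial.

(c) ⇒ (a). Let $H(y)$ be a bounded Lipschitz function of $\|y\|_\tau$, or of finitely many coordinates of $y$. The event $\{E_wH(B_n)\to\int H\,d\gamma\}$ is measurable by (M), and has positive probability by (c). Since the weights are exchangeable, it is invariant under finite permutations of the data. The Hewitt–Savage law gives it probability one.

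By bounded convergence, $EH(B_n)\to\int H\,d\gamma$. Proposition 2.5 then shows that $\mathcal F$ is Donsker. For each $\omega$ in the set of (c), the norms $\|B_n\|_{\mathcal F}$ are bounded in $\Pr_w$-probability. So the series converges by Proposition 2.4. □

**2.7. Remark.** If $\mathcal F$ is countable, (c) can be weakened to uniform tightness of $\{\mu_n^\omega\}_n$ for each $\omega$ in a set of positive outer probability. Indeed, the Hewitt–Savage law then makes the conditional laws of each $B_n(f)$ tight almost surely. So $B_n(f)$ is bounded in probability, and (2.7) gives $Pf^2<\infty$. By (C) and countability, almost surely all marginals converge to those of $G_P$. A Radon law is determined by its marginals, so (c) follows.

We next compute the size of the usual schemes. Here $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity for large $n$.

**2.8. Corollary.** *The hypotheses of Theorem 2.6 on the scheme hold in each of the following cases, where $m_n$ is regular.*

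*(i) $B_n=M_n^{1/2}(\hat P_n-P_n)$, where $\hat P_n$ is the empirical measure of $M_n$ draws with replacement from the data, and $M_n\wedge n\asymp m_n$.*

*(ii) $B_n=(nM_n/(n-M_n))^{1/2}(\hat P_n-P_n)$, where the $M_n$ draws are without replacement, and $M_n\wedge(n-M_n)\asymp m_n$.*

*(iii) $m_n=n$ and $w_{ni}=(W_{ni}-1)/(a\sqrt n)$, where the $W_{ni}$ satisfy the conditions of Præstgaard and Wellner. That is, they are exchangeable, nonnegative and sum to $n$, $n^{-1}\sum_i(W_{ni}-1)^2\to a^2>0$ in probability, and*

$$C:=\sup_n\int_0^\infty\Pr\{W_{n1}>t\}^{1/2}dt<\infty,\qquad\lim_{\lambda\to\infty}\limsup_n\sup_{t\ge\lambda}t^2\Pr\{W_{n1}>t\}=0.$$

*In particular, in case (iii) condition (1.1) is necessary, as well as sufficient, for the a.s. bootstrap central limit theorem.*

**Proof.** For (i) and (ii), it suffices to check (S2) and

$$|w_n|_2\to1\text{ in probability},\qquad E|w_n|_1=O(\sqrt{m_n}),\qquad E|w_n|_4^4=O(1/m_n). \tag{2.9}$$

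Indeed, (2.9) gives (W1) and (S1) at once. The bound $N_v(t)\le(|v|_1/t)\wedge(|v|_4^4/t^4)$ and the Cauchy–Schwarz inequality give, for $s>0$,

$$|v|_{2,1}\le2(s|v|_1)^{1/2}+|v|_4^2/s,\qquad|v|_2^2\le s|v|_1+N_v(s)^{1/2}|v|_4^2.$$

The first inequality with $s=m_n^{-1/2}$ gives (W2). The second, with $s$ a small multiple of $m_n^{-1/2}$, gives (2.2) and hence (W3).

(i) Write $M=M_n$. Then $w_{ni}=(R_i-M/n)/\sqrt M$, where $R_i$ counts the draws of index $i$. We have $\sum R_i^2=M+2Q$, where $Q$ counts the pairs of draws that coincide. The indicators making up $Q$ are pairwise independent. So $|w_n|_2^2$ has mean $1-1/n$ and variance at most $2/n$. Also $E|w_n|_1\le(2\sqrt M)\wedge\sqrt n$, and the binomial fourth moment gives $E|w_n|_4^4\le1/M+3/n$. This proves (2.9).

If $M\le n$, then $|w_{n1}|=\sqrt M/n$ on the event $\{R_1=0\}$, whose probability is at least $1/4$ for $n\ge2$. If $M>n\ge2$, then $Ew_{n1}^2\ge1/(2n)$ and $Ew_{n1}^4\le4/n^2$. The Paley–Zygmund inequality then gives $\Pr\{|w_{n1}|\ge1/(2\sqrt n)\}\ge1/64$. Hence (S2) holds.

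(ii) Put $p=M_n/n$ and $s^2=np(1-p)\asymp m_n$. The weights equal $(1-p)/s$ on the indices drawn and $-p/s$ elsewhere. So $|w_n|_2=1$, $|w_n|_1=2s$, $|w_n|_4^4\le s^{-2}$ and $|w_{n1}|\ge s/n$.

(iii) The last hypothesis and a union bound give $|w_n|_\infty\to0$ in probability, so (W1) holds. Jensen's inequality gives $E|w_n|_{2,1}\le(1+C)/a$, so (W2) holds.

Let $V=|W_{n1}-1|$ and, for $\lambda\ge1$, let $s=\sup_{t\ge\lambda}t\Pr\{W_{n1}>t\}^{1/2}$. Integration by parts gives $E[V^2;V>\lambda]\le s^2+2Cs$. Fix $\lambda$ so that this is below $a^2/4$ for large $n$. By Fatou's lemma, $EV^2\ge3a^2/4$ for large $n$. Then

$$a^2/2\le E[V^2;V\le\lambda]\le a^2/4+\lambda^2\Pr\{V\ge a/2\},$$

which is (S2) with $m_n=n$.

It remains to note that, for any scheme and $m_n=n$,

$$\text{(W1) and (S2) imply (S1) and (W3).} \tag{2.10}$$

Condition (S1) follows from $|w_n|_1\le\sqrt n|w_n|_2$. For $n$ as in (S2), the number of $i$ with $|w_{ni}|\ge c/\sqrt n$ is at most $n$ and has mean at least $cn$. It is therefore at least $cn/2$ with probability at least $c/2$, which gives (2.2). □

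Our examples use Lebesgue measure $P$ on $[0,1]$ and, for a finite Borel function $\varphi\ge0$, the class

$$\mathcal F_\varphi=\{\varphi(s)1_{\{s\}}:s\in[0,1]\}.$$

It satisfies (M), its envelope is $\varphi$, and $\gamma_P$ is the point mass at zero. The $X_i$ are a.s. distinct, and then

$$\Big\|\sum v_i\delta_{X_i}\Big\|_{\mathcal F_\varphi}=\max_i|v_i|\varphi(X_i).$$

Taking $v_i=n^{-1/2}$ shows that $\mathcal F_\varphi$ is Donsker exactly when $t^2P\{\varphi>t\}\to0$.

**2.9. Corollary.** *For a scheme as in Theorem 2.6, statement (b) holds for every $P$ and every $P$-Donsker class satisfying (M) if and only if $\sum m_n/n^2<\infty$.*

**Proof.** For a Donsker class, $P\{F>b_n\}=O(b_n^{-2})$ by (B), and $b_n^{-2}=m_n/n^2$. This proves sufficiency.

If $\sum b_n^{-2}=\infty$, choose $1\ge u_n\downarrow0$ with $\sum u_nb_n^{-2}=\infty$. Choose $\varphi$ with $P\{\varphi>t\}=u_nb_n^{-2}$ for $b_n\le t<b_{n+1}$. Since $b_{n+1}\le2b_n$, the class $\mathcal F_\varphi$ is Donsker. The series in (a) diverges for it. □

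We now remove all prior assumptions on the scheme. The necessity of (W2) below is the counterpart for arrays of a theorem of Ledoux and Talagrand (1986) on i.i.d. multipliers.

**2.10. Lemma.** *Suppose that, for every $P$ and every $P$-Donsker class with (M) and $PF^2<\infty$, $d(\mu_n^\omega,\gamma_P)\to0$ a.s. or in outer probability. Then (W1) and (W2) hold.*

**Proof.** Take a single function $f$ with a standard normal law. Then $Ee^{itB_n(f)}=E\exp(-t^2|w_n|_2^2/2)$ tends to $e^{-t^2/2}$. The continuity theorem for Laplace transforms gives $|w_n|_2\to1$ in probability. The class $\mathcal F_\varphi$ with $\varphi=1$ gives $|w_n|_\infty\to0$ in probability.

Let $u_l\downarrow0$. Let $\mathcal F$ consist of the functions $\sum_{l\le r}\pm u_ll^{-1/2}1_{\{s_l\}}$ on $[0,1]$, with $r$ finite, arbitrary signs and distinct points $s_l$. For distinct $x_i$, the rearrangement inequality gives

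$$\Big\|\sum_{i\le n}v_i\delta_{x_i}\Big\|_{\mathcal F}=\sum_{l\le n}v_l^*u_ll^{-1/2}\ge u_n|v|_{2,1}.$$

Under Lebesgue measure each $\|\cdot\|_\tau$ of this sum is twice its norm, so (M) holds. The envelope is bounded, and $\|\nu_n\|_{\mathcal F}=n^{-1/2}\sum_{l\le n}u_ll^{-1/2}\to0$. So the class is Donsker with limit zero, and $u_n|w_n|_{2,1}\to0$ in probability.

If (W2) failed, there would be $n_k\uparrow\infty$ with $\inf_k\Pr\{|w_{n_k}|_{2,1}>k\}>0$. Taking $u_n=1/k$ for $n_{k-1}<n\le n_k$ gives a contradiction. □

**2.11. Theorem.** *For an arbitrary scheme, (i) and (ii) below are equivalent.*

*(i) For every $P$ and every $\mathcal F$ satisfying (M), statement (b) of Theorem 2.6 is equivalent to (1.1).*

*(ii) (W1) and (W2) hold, and for some $c>0$ we have $\Pr\{\sqrt n|w_{n1}|\ge c\}\ge c$ for all $n$ in a set with bounded ratios.*

**Proof.** (ii) ⇒ (i) follows from (2.10) and Theorem 2.6 with $m_n=n$.

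(i) ⇒ (ii). Lemma 2.10 gives (W1) and (W2). Suppose that the last condition fails for every $c$. Then there are integers $r_k$, with $r_1\ge2$ and $r_{k+1}\ge2r_k$, such that

$$\Pr\{\sqrt n|w_{n1}|\ge4^{-k}\}<4^{-k}\qquad\text{whenever }2^{-k}r_k\le n\le2^kr_k. \tag{2.11}$$

Take disjoint Borel sets $A_k\subset[0,1]$ of measure $p_k=1/(kr_k)$. Let $\varphi=\sqrt{r_k}$ on $A_k$ and $\varphi=0$ elsewhere. Then $P\varphi^2=\sum1/k=\infty$. We show that $\mathcal F_\varphi$ nevertheless satisfies (b), which contradicts (i).

Let $C_k(n)=\#\{i\le n:X_i\in A_k\}$. Almost surely, for all large $k$,

$$C_k(n)=0\ \text{ for }n<2^{-k}r_k,\qquad C_k(n)\le2np_k\ \text{ for }n\ge2^kr_k. \tag{2.12}$$

Indeed, the first assertion fails with probability at most $2^{-k}$. The second fails with probability at most $(2^kr_kp_k)^{-1}=k2^{-k}$, by the maximal inequality for the reverse martingale $C_k(n)/n$.

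Fix such an $\omega$ and $\epsilon>0$. Take $k_0$ so large that (2.12) holds and $\epsilon2^{-k/2}\ge4^{-k}$ for all $k>k_0$. The event $H_n=\{|w_n|_2\le2,\ |w_n|_\infty\sqrt{r_{k_0}}\le\epsilon\}$ is symmetric in the weights, and its probability tends to one. A union bound gives

$$\Pr_w\{\|B_n\|_{\mathcal F_\varphi}>\epsilon,\ H_n\}\le\sum_{k>k_0}C_k(n)\Pr\{|w_{n1}|\sqrt{r_k}>\epsilon,\ H_n\}.$$

Terms with $n<2^{-k}r_k$ vanish. If $2^{-k}r_k\le n\le2^kr_k$, then $C_k(n)\le C_k(2^kr_k)\le2^{k+1}$, and the probability is at most $4^{-k}$ by (2.11). These terms add up to at most $2^{1-k_0}$.

For the terms with $n>2^kr_k$, use (2.12) and the bound $\sum_{k:\,r_k>y}1/r_k\le2/y$. Their sum is at most

$$\frac{2n}{k_0}E\Big[\sum_kr_k^{-1}1\{r_kw_{n1}^2>\epsilon^2\};H_n\Big]\le\frac{4n}{k_0\epsilon^2}E[w_{n1}^2;H_n]\le\frac{16}{k_0\epsilon^2}.$$

Let $n\to\infty$ and then $k_0\to\infty$. It follows that $\mu_n^\omega$ converges to the point mass at zero, which is $\gamma_P$. □

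## 3. The limit theorem in probability

Following Giné and Zinn, we say that the bootstrap central limit theorem holds *in probability* if $\gamma_P$ exists and $d(\mu_n^\omega,\gamma_P)\to0$ in outer probability. The size of the scheme now plays no role. That Donsker classes have this property is known under moment versions of (W1) and (W2) (van der Vaart and Wellner (1996, Theorem 3.6.13)). The next theorem adds the converse and the exact conditions on the weights.

**3.1. Theorem.** *For an arbitrary scheme, (i) and (ii) below are equivalent.*

*(i) For every $P$ and every $\mathcal F$ satisfying (M), the bootstrap central limit theorem holds in probability exactly when $\mathcal F$ is $P$-Donsker.*

*(ii) (W1), (W2) and (W3) hold.*

*Under (ii) and (M), if $d(\mu_n^\omega,\gamma)\to0$ in outer probability for any Radon law $\gamma$, then $\mathcal F$ is Donsker and $\gamma=\gamma_P$.*

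**Proof.** (ii) ⇒ (i). Let $\mathcal F$ be Donsker. Apply Lemma 2.1(i) with $x_i=\delta_{X_i}$ and integrate over the data. Since $EU_j=e_j(\tau)$, inequality (2.1) gives

$$E\big[\|B_n\|_\tau\mid w_n\big]\le4\big(\theta(\tau)|w_n|_{2,1}+K(\tau)|w_n|_\infty\big).$$

By (W1) and (W2), $\lim_{\tau\to0}\limsup_nE(2\wedge\|B_n\|_\tau)=0$. The right side of (2.8) is measurable, and its expectation tends to zero as $n\to\infty$ and then $\tau\to0$. This proves convergence in outer probability.

Conversely, let $d(\mu_n^\omega,\gamma)\to0$ in outer probability. Then $EH(B_n)\to\int H\,d\gamma$ for the functions $H$ used in the proof of Theorem 2.6. Proposition 2.5 gives the Donsker property and the last assertion of the theorem.

(i) ⇒ (ii). Lemma 2.10 gives (W1) and (W2). If (W3) fails, there are integers $j_k\uparrow\infty$ such that

$$\Pr\{\sqrt{j_k}\,w^*_{n,j_k}\ge4^{-k}\}<4^{-k}\qquad\text{for all }n.$$

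Let $\varphi=2^k\sqrt{j_k}$ on disjoint sets $A_k$ of measure $4^{-k}/j_k$, and $\varphi=0$ elsewhere. At $t=2^{k-1}\sqrt{j_k}$ we have $t^2P\{\varphi>t\}\ge1/4$. So $\mathcal F_\varphi$ is not Donsker.

Fix $\epsilon>0$, and let $\alpha_{nk}$ be the probability that some $i$ has both $X_i\in A_k$ and $2^k\sqrt{j_k}|w_{ni}|>\epsilon$. For each $k$, $\alpha_{nk}\to0$ as $n\to\infty$, by (W1). Suppose that $2^{-k}\le\epsilon$. Outside an event of probability at most $4^{-k}$, fewer than $j_k$ weights satisfy $2^k\sqrt{j_k}|w_{ni}|>\epsilon$. Since the weights are independent of the data,

$$\alpha_{nk}\le4^{-k}+j_kP(A_k)=2\cdot4^{-k}.$$

By dominated convergence, $\Pr\{\|B_n\|_{\mathcal F_\varphi}>\epsilon\}\le\sum_k\alpha_{nk}\to0$. So the bootstrap central limit theorem holds in probability for a class that is not Donsker, contrary to (i). □

**3.2. Remark.** Theorem 3.1 applies to all the schemes of Corollary 2.8. In particular, it gives the converse in probability for the weights of Præstgaard and Wellner.

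**3.3. Remark.** Some schemes satisfy (W1)–(W3) but have no size, for instance when all but $o(n)$ of the centered weights are exactly zero. Theorems 2.11 and 3.1 cover them. So does the implication (a) ⇒ (b) of Theorem 2.6, for any regular $m_n$ satisfying (S1). We do not claim that the series condition is necessary for such schemes.
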